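\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rt}{\varnothing}
\newcommand{\Rm}{R_{\mathrm{maj}}}
\newcommand{\qks}{q_{\mathrm{KS}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}

\title{The Majority Threshold for Broadcasting on Random Recursive Trees with General Attachment Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color is passed down from the root of a growing random tree and is flipped along each edge with probability $q$. The majority estimator of the root color has been analyzed for attachment weights that are affine in the degree. We treat general weights, including all sublinear ones. For $q\le\frac12$ we determine exactly when the majority beats a random guess, the critical point included. The threshold is governed by the larger of $\frac12$ and an exponent that describes the tail of the degree distribution. This second exponent has no effect for affine weights, but in general it can make the majority fail in the superdiffusive regime. We also prove a dichotomy. Either the error probability is asymptotic to $\kappa q$ as $q\to0$, where $\kappa$ is the expected depth of the centroid, or it equals $\frac12$ for every $q\in(0,\frac12]$.
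\end{abstract}

\section{Introduction}

Many networks grow one vertex at a time, and a newcomer often copies information from the vertex it joins. If the copying is noisy, one may ask how much the final population remembers about its first member. We study this question for the broadcasting process on a random recursive tree and for the simplest estimator, the majority vote.

Althaus, Hartung and Steiner~\cite{AHS} considered very simple increasing trees and shape exchangeable trees with a parameter $\alpha$. They found a noise level $f(\alpha)$ from which on the majority is no better than a coin, and they bounded its error probability by $c_\alpha\sqrt q$. In both families the weight of a vertex is affine in its degree. The total weights of the two colors then form a Markov chain, which gives access to urns and to random walks with memory. For a weight such as the square root of the degree, this reduction is lost. Our aim is to solve the problem without it.

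\begin{definition}[General attachment tree]
Let $w,w_\rt:\{0,1,\dots\}\to[0,\infty)$ be functions that stay at zero once they reach it. The tree $T_1$ consists of the root $\rt$. To obtain $T_{n+1}$, attach a new vertex to a vertex $v$ of $T_n$, chosen with probability proportional to its weight. If $v$ has $k$ children, its weight is $w(k)$ for $v\ne\rt$ and $w_\rt(k)$ for $v=\rt$.
\end{definition}

The separate root function covers weights that depend on the total degree, for which $w(k)=w_\rt(k+1)$.

\begin{definition}[Admissible weights]
For $\theta>0$ put
\[
\pi_k(\theta)=\prod_{i=0}^{k-1}\frac{w(i)}{w(i)+\theta},\qquad
m(\theta)=\sum_{k\ge1}\pi_k(\theta),\qquad I=\{\theta>0:m(\theta)<\infty\},
\]
and define $m_\rt$ from $w_\rt$ in the same way. The weights are \emph{admissible} if $w(0),w(1),w_\rt(0)>0$, the set $I$ is non-empty and open, and $m_\rt$ is finite on $I$.
\end{definition}

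We assume admissibility throughout. The conditions involving $I$ hold whenever both functions are $o(k)$. In that case $\pi_k(\theta)$ decays faster than any power of $k$, so $I=(0,\infty)$. They also hold if both functions are positive and of the form $\alpha k+O(k^{1-\varepsilon})$ with $\alpha>0$. In that case $\pi_k(\theta)\asymp k^{-\theta/\alpha}$, so $I=(\alpha,\infty)$. In particular, all trees of~\cite{AHS} are admissible.

\begin{definition}[Broadcasting and majority]
The root receives a uniform color $B_\rt\in\{-1,1\}$. Independently of everything else, each other vertex $v$ receives as its color $B_v$ the color of its parent with probability $1-q$, and the opposite color with probability $q$. The majority estimator returns the sign of $\sum_{v\in T_N}B_v$, with ties broken by a fair coin. We write $\Rm(N,q)$ for the probability that it differs from $B_\rt$, and $\Rm(q)=\limsup_{N\to\infty}\Rm(N,q)$.
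\end{definition}

\paragraph{Related results}
The problem was introduced by Addario-Berry, Devroye, Lugosi and Velona~\cite{ADLV}. For uniform and linear preferential attachment they located the threshold and proved $\Rm(q)=O(q)$. Limit laws for the color counts in affine models are given in~\cite{DHW}. Recently Kardas, Shneer and Wachtel~\cite{KSW} used martingales to prove $\Rm(q)=O(q)$, with explicit constants, for a two-parameter affine family that contains both families of~\cite{AHS}. We know of no earlier result on the majority estimator for non-affine weights. For broadcasting on deterministic trees see~\cite{EKPS,MP}.

Several of our tools are borrowed. The embedding of general attachment trees in a branching process is that of Rudas, T\'oth and Valk\'o~\cite{RTV}, and percolation on such trees was studied in~\cite{Ber}. The decomposition into clusters with independent signs, and its combination with an anti-concentration inequality, come from~\cite{ADLV}. Second moment bounds for majorities on a given tree are used in~\cite{EKPS}. Lemma~\ref{lem:growth} is a version of Nerman's theorem~\cite{Ner}, which we prove by a martingale decomposition of the kind used by Iksanov, Kolesko and Meiners~\cite{IKM}.

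\paragraph{Outline of the article}
Section~\ref{sec:results} states the results and sets up two representations of the color difference. The threshold is established in Section~\ref{sec:threshold} and the small noise asymptotics in Section~\ref{sec:small}.

\section{Results and preliminaries}\label{sec:results}

\subsection{Main results}

On the interval $I$ the function $m$ is smooth and strictly decreasing, and it tends to $0$ at infinity. At the left endpoint it tends to $\infty$ if $\inf I>0$, and to at least $2$ otherwise. So there is a unique $\lambda\in I$ with $m(\lambda)=1$. Put
\[
\gamma=\limsup_{k\to\infty}\frac{\log k}{\log(1/\pi_k(\lambda))},\qquad \eta=\max\{\tfrac12,\gamma\},
\]
with $\gamma=0$ if $w$ reaches zero. Since $k\pi_k(\lambda)\le m(\lambda)=1$, we have $0\le\gamma\le1$. In the setting of~\cite{RTV}, $\pi_k(\lambda)$ is the limiting fraction of vertices with at least $k$ children. With the convention $1/\infty=0$, define
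\begin{equation}\label{eq:qc}
q_c=\frac12\Big(1-\frac1{m(\eta\lambda)}\Big),\qquad
\qks=\frac12\Big(1-\frac1{m(\lambda/2)}\Big).
\end{equation}
Finally, let $S_k$ be the sum of the first $k$ of a sequence of independent exponential variables with rates $w(0),w(1),\dots$, where rate zero gives the value $\infty$. Put $\Xi(\theta)=\sum_{k\ge1}e^{-\theta S_k}$. Then $\E e^{-\theta S_k}=\pi_k(\theta)$ and $\E\,\Xi(\theta)=m(\theta)$.

\begin{theorem}\label{thm:threshold}
Let the weights be admissible and let $0<q\le\frac12$.
\begin{enumerate}
\item If $q<q_c$, then $\Rm(q)<\frac12$.
\item If $q>q_c$, then $\Rm(q)=\frac12$.
\item Let $q=q_c$. If $q_c<\frac12$, $\gamma>\frac12$ and $\E[\Xi(\gamma\lambda)^{1/\gamma}]<\infty$, then $\Rm(q)<\frac12$. Otherwise $\Rm(q)=\frac12$.
\end{enumerate}
If $\gamma<1$, then $\Rm(N,q)$ converges as $N\to\infty$.
\end{theorem}

For $\gamma<1$, the fraction of vertices of $T_N$ that lie in the subtree of a given vertex $v$ converges in probability to a limit $U_v$ (Lemma~\ref{lem:time}). The vertices with $U_v>\frac12$ form a path from the root to the limiting centroid. The expected length of this path is
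\[
\kappa=\E\,\#\{v\ne\rt:U_v>\tfrac12\}.
\]

\begin{theorem}\label{thm:small}
Let the weights be admissible. If $\gamma<1$, then $0<\kappa<\infty$ and
\[
\Rm(q)=(\kappa+o(1))\,q\qquad\text{as }q\downarrow0.
\]
In particular $\Rm(q)\le Cq$ for all $q\in[0,1]$, with a constant depending only on the weights. If $\gamma=1$, then $\Rm(q)=\frac12$ for all $q\in(0,\frac12]$.
\end{theorem}

\begin{corollary}\label{cor:regular}
Suppose in addition that $w(k)=o(k)$ or $w(k)\to\infty$, which covers every monotone $w$. Then $\gamma<1$, and for $0<q\le\frac12$ we have $\Rm(q)<\frac12$ if and only if $q<\qks$. If $w$ is not constant, then $\qks>\frac14$ for non-decreasing $w$ and $\qks<\frac14$ for non-increasing $w$.
\end{corollary}

\subsection{Discussion of the results}

Consider first affine weights $w(k)=\max\{\alpha k+b,0\}$, where $b/\alpha$ is an integer if $\alpha<0$. Here $m(\theta)=b/(\theta-\alpha)$ and $\lambda=\alpha+b$, so
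\[
q_c=\qks=\min\Big\{\frac{\alpha+b}{4b},\frac12\Big\}.
\]
Very simple increasing trees have $b=1$ and shape exchangeable trees have $b=\alpha+1$. In both cases $(\alpha+b)/(4b)$ is the value $f(\alpha)$ of~\cite{AHS}. For $q\le\frac12$, Theorem~\ref{thm:threshold} therefore contains their impossibility theorem together with its converse. Theorem~\ref{thm:small} replaces their bound $c_\alpha\sqrt q$, and the bounds $O(q)$ of~\cite{ADLV,KSW}, by the exact first order term.

The results apply equally to the weights $(k+1)^\beta$ for every real $\beta<1$. An example with a closed form is $w(0)=a$ and $w(k)=1$ for $k\ge1$. Then $\lambda=\sqrt a$ and $q_c=3/(8+4\sqrt a)$.

Formula~\eqref{eq:qc} has the following informal reading. If $(1-2q)m(\theta)=1$, the root contributes about $N^{\theta/\lambda}$ to the color difference. This signal has to beat the diffusive noise $N^{1/2}$, which leads to the Kesten--Stigum type value $\qks$. It also has to beat the families of hubs far from the root, which can have about $N^\gamma$ children. Two examples with $w_\rt=w$ show that the second requirement can be the decisive one.

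\emph{Failure in the superdiffusive regime.} Let $w(k)=1$ if $k+1\in\{1,2,4,\dots\}$, and $w(k)=(k+1)^2$ otherwise. Then
\[
c(\theta)\le \pi_k(\theta)\,(1+\theta)^{1+\lfloor\log_2k\rfloor}\le1
\]
with $c(\theta)>0$. Summing over $k$ gives $I=(1,\infty)$ and $m(2)<1$, so $1<\lambda<2$. Hence $m(\lambda/2)=\infty$ and $\qks=\frac12$. On the other hand $\gamma=1/\log_2(1+\lambda)\in(\frac12,1)$ and $\gamma\lambda>1$, so $0<q_c<\frac12$. For $q_c<q<\frac12$, the expected color difference given the tree has order $N^{\theta/\lambda}\gg\sqrt N$ by Lemma~\ref{lem:time}, and yet $\Rm(N,q)\to\frac12$.

\emph{Failure at every noise level.} Let $w(2^{j^2}-1)=2^{-2j-1}$ for $j\ge0$, and $w(k)=(k+1)^2$ otherwise. Then $\pi_k(\theta)\asymp\theta^{-j}2^{-j^2}$ for $2^{(j-1)^2}\le k<2^{j^2}$. Hence $I=(1,\infty)$ and $\gamma=1$, so both alternatives of Theorem~\ref{thm:small} occur.

We do not treat the threshold problem for $q>\frac12$, which~\cite{AHS} includes for affine weights. We also leave out superlinear weights, for which $I$ is empty, and the borderline case in which $I$ contains its left endpoint.

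\subsection{Color majority in a branching process}

We label vertices by words, so that $vk$ is the $k$-th child of $v$. Let $V$ be the set of all possible vertices: $vk\in V$ if $v\in V$ and $v$ has positive weight when it has $k-1$ children. We write $|v|$ for the depth of $v$, $\bar v$ for its parent, and $u\succeq v$ if $u$ lies in the subtree of $v$. An \emph{initial set} is a finite set $F\subset V$ that contains $\rt$ and the parents of all its other elements. The letter $C$ denotes finite constants that may change from line to line.

Give each $v$ independent exponential \emph{clocks} with rates $w(0),w(1),\dots$, using $w_\rt$ for the root. Let $S^v_k$ be the sum of the first $k$ clocks of $v$. Define birth times by $\sigma_\rt=0$ and $\sigma_{vk}=\sigma_v+S_k^v$, and put $T(t)=\{v:\sigma_v\le t\}$ and $Z(t)=|T(t)|$. For $z\in I$ and $n\ge1$,
\begin{equation}\label{eq:gen}
\sum_{|v|=n}\E e^{-z\sigma_v}=m_\rt(z)\,m(z)^{n-1}.
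\end{equation}
Hence $\E Z(t)\le Ce^{zt}$ for each $z>\lambda$, and $T(t)$ is finite. Let $\tau_N$ be the birth time of the $N$-th vertex. By lack of memory, $(T(\tau_N))_N$ has the law of $(T_N)_N$, and we identify the two.

The process with $w_\rt=w$ is called the \emph{standard tree}. The subtree of any $v\ne\rt$, with time counted from $\sigma_v$, is a standard tree independent of $\sigma_v$.

From now on $q\le\frac12$ and $\rho=1-2q$. By symmetry we take $B_\rt=1$. With $\Delta_N=\sum_{v\in T_N}B_v$ and $\sgn0=0$,
\[
1-2\Rm(N,q)=\E\sgn\Delta_N .
\]
We generate the colors from independent variables $A_v\sim\mathrm{Bernoulli}(\rho)$ and fair signs $\xi_v$, $v\neq\rt$, which are independent of the clocks. Put $B_v=B_{\bar v}$ if $A_v=1$, and $B_v=\xi_v$ otherwise. Define
\[
\zeta_v=B_v-\rho B_{\bar v},\qquad Y_v(t)=\sum_{u\succeq v}\rho^{|u|-|v|}\ind\{\sigma_u\le t\}.
\]
Expanding $B_u=\rho B_{\bar u}+\zeta_u$ along the path to the root gives our first representation,
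\begin{equation}\label{eq:rep1}
\Delta_N=Y_\rt(\tau_N)+\sum_{v\ne\rt}\zeta_vY_v(\tau_N).
\end{equation}
Let $F$ be an initial set. Given the clocks and $(A_v,\xi_v)_{v\in F\setminus\{\rt\}}$, the variables $\zeta_v$ with $v\notin F$ are centered and orthogonal, with variance $1-\rho^2\le\min\{1,4q\}$.

\subsection{Color majority as a sum over clusters}

Call the edge from $\bar v$ to $v$ \emph{open} if $A_v=1$. The open edges split $V$ into clusters of constant color. The vertices in $\cC=\{v\neq\rt:A_v=0\}$ are the \emph{founders} of the clusters that do not contain the root. Let $X_v(t)$ count the vertices $u\succeq v$ that are born by time $t$ and joined to $v$ by open edges. Our second representation is
\[
\Delta_N=X_\rt(\tau_N)+Q_N,\qquad Q_N=\sum_{v\in\cC}\xi_vX_v(\tau_N).
\]
Let $\cG$ be generated by the clocks and the $A_v$. Given $\cG$, the law of $Q_N$ is symmetric, so
\begin{equation}\label{eq:sym}
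0\le\E[\sgn\Delta_N\mid\cG]\le\Pp\big(|Q_N|\le X_\rt(\tau_N)\mid\cG\big).
\end{equation}
In particular $\Rm(N,q)\le\frac12$. From~\eqref{eq:gen} we also get
\begin{equation}\label{eq:first}
\E X_\rt(t)\le Ce^{zt}\qquad\text{if }z\in I\text{ and }\rho m(z)<1.
\end{equation}
We use the following form of the Kolmogorov--Rogozin inequality.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C$ such that, for $\cG$-measurable $x>0$ and $y$,
\[
\Pp(|Q_N-y|\le x\mid\cG)\le Cx\Big(\sum_{v\in\cC}(X_v(\tau_N)\wedge x)^2\Big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Split the founders according to whether $X_v(\tau_N)>x$. One group carries at least half of the sum, and we condition on the signs of the other group. If the remaining group consists of $k$ terms larger than $x$, the Littlewood--Offord inequality of Erd\H os~\cite{Erd} bounds the probability by $2^{-k}\binom k{\lfloor k/2\rfloor}\le k^{-1/2}$. If it consists of terms of size at most $x$ and has variance $s^2$, the Berry--Esseen theorem gives the bound $Cx/s$.
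\end{proof}

\subsection{Growth of the clusters}

\begin{lemma}\label{lem:moments}
For $p>1$, the moment $\E[\Xi(\lambda/p)^p]$ is finite if $p\gamma<1$ and infinite if $p\gamma>1$. If $\gamma<1$, then for each $\theta\in I$ with $\theta\le\lambda$ there is $p\in(1,2]$ with $\E[\Xi(\theta)^p]<\infty$.
\end{lemma}

\begin{proof}
The bound $\Xi(\theta)\ge ke^{-\theta S_k}$ and Minkowski's inequality give
\[
\sup_kk^p\pi_k(p\theta)\le\E[\Xi(\theta)^p]\le\Big(\sum_k\pi_k(p\theta)^{1/p}\Big)^p.
\]
Moreover $\pi_k(\lambda)\le k^{-r}$ eventually if $r\gamma<1$, and $\pi_k(\lambda)\ge k^{-r}$ infinitely often if $r\gamma>1$. Taking $\theta=\lambda/p$ proves the first claim.

For the second, choose $\theta'<\theta$ in $I$ and write $\theta=s\theta'+(1-s)\lambda$ with $0\le s<1$. We have $\pi_k(\theta')\le m(\theta')/k$, and $\pi_k(\lambda)=O(k^{-r})$ for some $r>1$. H\"older's inequality gives
\[
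\pi_k(p\theta)\le\pi_k(\theta)\le\pi_k(\theta')^s\pi_k(\lambda)^{1-s}=O(k^{-1-\delta})
\]
for some $\delta>0$. Now take $1<p<\min\{1+\delta,2\}$.
\end{proof}

We treat $X$ and $Y$ together. Let $G$ be one of them, and put $\omega_v=A_v$ if $G=X$ and $\omega_v=\rho$ if $G=Y$. Let $\Pi_u$ be the product of the $\omega_v$ along the path from the root to $u$, with $\Pi_\rt=1$. Then $G_\rt(t)=\sum_u\Pi_u\ind\{\sigma_u\le t\}$. For $q=0$, both $X_\rt$ and $Y_\rt$ equal $Z$.

\begin{lemma}\label{lem:growth}
Let $\theta\in I$ satisfy $\rho m(\theta)=1$, and let $\E[\Xi(\theta)^p]<\infty$ for some $p\in(1,2]$. Then $\E G_\rt(t)\le Ce^{\theta t}$. There are a constant $c>0$ and random variables $M_v=M_v^G\ge0$ such that, for every $v$,
\[
e^{-\theta(t-\sigma_v)}G_v(t)\to cM_v\quad\text{in probability},
\]
and almost surely
\begin{equation}\label{eq:rec}
M_v=\sum_k\omega_{vk}e^{-\theta S_k^v}M_{vk},\qquad M_v^Y>0.
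\end{equation}
In the standard tree $\E M_\rt=1$, and
\begin{equation}\label{eq:series}
M_\rt=1+\sum_u\Pi_ue^{-\theta\sigma_u}\Big(\sum_k\omega_{uk}e^{-\theta S^u_k}-1\Big)
\end{equation}
with convergence in $L^p$.
\end{lemma}

\begin{proof}
Consider first the standard tree. The function $h(t)=\E G_\rt(t)$ is locally bounded, vanishes for $t<0$, and satisfies
\[
h(t)=\ind\{t\ge0\}+\rho\sum_k\E h(t-S_k).
\]
So $e^{-\theta t}h(t)$ solves a renewal equation with forcing term $e^{-\theta t}$ and step law $\rho e^{-\theta x}\sum_k\Pp(S_k\in dx)$. This law has a density and the finite mean $\rho|m'(\theta)|$. By the key renewal theorem, $e^{-\theta t}h(t)$ is bounded and tends to $c=1/(\theta\rho|m'(\theta)|)$.

Put
\[
D_u(s)=\ind\{s\ge0\}+\sum_k\omega_{uk}h(s-S_k^u)-h(s).
\]
This variable is centered and vanishes for $s<0$. Since $T(t)$ is finite, telescoping gives
\[
e^{-\theta t}\big(G_\rt(t)-h(t)\big)=\sum_u\Pi_ue^{-\theta\sigma_u}\cdot e^{-\theta(t-\sigma_u)}D_u(t-\sigma_u).
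\]
The last factor is bounded in absolute value by $C(1+\sum_ke^{-\theta S^u_k})$. As $t\to\infty$, it tends almost surely to $c$ times the bracket in~\eqref{eq:series}.

Enumerate $V$ so that parents precede their children. Then the summands, their limits, and the differences between the two are martingale differences. Their $p$-th moments are at most $C\,\E[\Pi_ue^{-p\theta\sigma_u}]$, and
\[
\sum_u\E[\Pi_ue^{-p\theta\sigma_u}]=\sum_{n\ge0}(\rho m(p\theta))^n<\infty.
\]
The von Bahr--Esseen inequality~\cite{BE} states that $\E|\sum d_i|^p\le2\sum\E|d_i|^p$ for martingale differences and $1\le p\le2$. With dominated convergence, it shows that~\eqref{eq:series} converges in $L^p$ and that $e^{-\theta t}G_\rt(t)\to cM_\rt$ in $L^p$.

This defines $M_v$ for all $v\ne\rt$ in the general tree. For any $v$, including the root,
\[
G_v(t)=\ind\{\sigma_v\le t\}+\sum_k\omega_{vk}G_{vk}(t).
\]
Since $m(\theta)$ and $m_\rt(\theta)$ are finite, we may multiply by $e^{-\theta t}$ and pass to the limit term by term in $L^1$. This gives the claims for the root and the recursion in~\eqref{eq:rec}.

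In the standard tree, $M_\rt^Y=0$ forces $M^Y_1=M^Y_2=0$. So its probability is at most its own square. It is not $1$, because $\E M_\rt^Y=1$, and hence it is $0$. Positivity at a general root follows from the recursion.
\end{proof}

\begin{lemma}\label{lem:time}
Let $\gamma<1$. Then $\E Z(t)\le Ce^{\lambda t}$, the process $e^{-\lambda t}Z(t)$ converges in probability to a positive limit, and $\tau_N-\lambda^{-1}\log N$ is tight. If $\rho m(\theta)=1$, then for every $v$, in probability,
\[
x_v(N):=\frac{X_v(\tau_N)}{ce^{\theta\tau_N}}\to x_v:=e^{-\theta\sigma_v}M^X_v,\qquad
y_v(N):=\frac{Y_v(\tau_N)}{ce^{\theta\tau_N}}\to y_v:=e^{-\theta\sigma_v}M^Y_v .
\]
For $q=0$ this gives $U_v=y_v/y_\rt$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:growth} applies by Lemma~\ref{lem:moments}. Its case $q=0$ gives the claims on $Z$, and tightness follows. Now fix $\delta>0$. With probability close to one, $\tau_N$ lies between consecutive points $s$ and $s+\delta$ of a fixed finite grid shifted by $\lambda^{-1}\log N$. Since $G_v$ is non-decreasing,
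\[
e^{-\theta\delta}\,e^{-\theta s}G_v(s)\le e^{-\theta\tau_N}G_v(\tau_N)\le e^{\theta\delta}\,e^{-\theta(s+\delta)}G_v(s+\delta).
\]
Apply Lemma~\ref{lem:growth} at the grid points and let $\delta\to0$.
\end{proof}

\section{Proving Theorem~\ref{thm:threshold}}\label{sec:threshold}

The theorem follows from three lemmas. In all of them $0<q<\frac12$.

\begin{lemma}\label{lem:fail}
Let $\gamma<1$. Then $\Rm(N,q)\to\frac12$ in each of the following cases:
\begin{itemize}
\item[(a)] $\rho m(\lambda/2)<1$;
\item[(b)] $\rho m(\theta)=1$, and either $\theta=\lambda/2$ or $\E[\Xi(\theta)^{\lambda/\theta}]=\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:succeed}
Let $\gamma<1$, and suppose that $\rho m(\theta)=1$, $\theta>\lambda/2$ and $\E[\Xi(\theta)^{\lambda/\theta}]<\infty$. Then $\sum_vy_v^2<\infty$ almost surely, and with $L=y_\rt+\sum_{v\ne\rt}\zeta_vy_v$,
\[
\lim_{N\to\infty}\Rm(N,q)=\Pp(L<0)<\tfrac12 .
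\]
\end{lemma}

\begin{lemma}\label{lem:hubs}
If $\gamma=1$, then $\Rm(q)=\frac12$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $q=\frac12$ the colors are independent fair signs, so $\Rm(N,q)\to\frac12$. If $\gamma=1$, then $q_c=0$ and Lemma~\ref{lem:hubs} applies. So let $\gamma<1$ and $q<\frac12$.

If $\rho m(\lambda/2)<1$, then $q>q_c$ and Lemma~\ref{lem:fail}(a) applies. Otherwise there is a unique $\theta\in I\cap[\lambda/2,\lambda)$ with $\rho m(\theta)=1$. The cases $q<q_c$, $q=q_c$ and $q>q_c$ then correspond to $\theta>\eta\lambda$, $\theta=\eta\lambda$ and $\theta<\eta\lambda$. Put $p=\lambda/\theta$.

In the first case $p<2$ and $p\gamma<1$, so Lemmas~\ref{lem:moments} and~\ref{lem:succeed} apply. In the third case $\eta=\gamma$ and $p\gamma>1$, so Lemmas~\ref{lem:moments} and~\ref{lem:fail}(b) apply. In the second case, Lemma~\ref{lem:fail}(b) applies if $\gamma\le\frac12$. If $\gamma>\frac12$, then $p=1/\gamma$, and Lemma~\ref{lem:succeed} or Lemma~\ref{lem:fail}(b) applies according to whether $\E[\Xi(\theta)^p]$ is finite.
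\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
If $w(k)=o(k)$, then $\gamma=0$. If $w(k)\to\infty$, then $\log\pi_k(\theta)\sim(\theta/\lambda)\log\pi_k(\lambda)$ for $\theta\in I$. Together with $k\pi_k(\theta)\le m(\theta)$, this gives $\gamma\lambda\le\inf I<\lambda$. So $\gamma<1$, and either $\gamma\le\frac12$ or $m(\gamma\lambda)=m(\lambda/2)=\infty$. In both cases $q_c=\qks$ and $\Rm(q_c)=\frac12$.

For monotone $w$ and $\theta\in I$, summing the identity $\theta\pi_{k+1}(\theta)=w(k)(\pi_k(\theta)-\pi_{k+1}(\theta))$ gives
\[
\theta m(\theta)=w(0)+\sum_{k\ge1}\big(w(k)-w(k-1)\big)\pi_k(\theta).
\]
If $w$ is non-decreasing and not constant, this is strictly decreasing in $\theta$, so $m(\lambda/2)>2$. If $w$ is non-increasing and not constant, it is strictly increasing, so $m(\lambda/2)<2$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:fail}}\label{sec:fail}

\begin{proof}[Proof in case (a)]
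Since $I$ is open, there is $z<\lambda/2$ in $I$ with $\rho m(z)<1$. By~\eqref{eq:first}, the monotonicity of $X_\rt$ and the tightness in Lemma~\ref{lem:time}, $X_\rt(\tau_N)/\sqrt N\to0$ in probability. The number of founders in $T_N$ is binomial with parameters $N-1$ and $2q$, and each of their clusters has size at least one. Lemma~\ref{lem:anti} with $x=X_\rt(\tau_N)$ and $y=0$ shows that the right side of~\eqref{eq:sym} tends to zero in probability.
\end{proof}

For case (b) we reveal the clusters one at a time. List the founders in order of birth as $v_1,v_2,\dots$, and put $v_0=\rt$. Let $\cH_i$ be generated by the clocks of all vertices in the clusters of $v_0,\dots,v_i$, and by the states of the edges to their children. The parent of $v_i$ belongs to one of the earlier clusters. So $v_i$ and $\sigma_{v_i}$ are $\cH_{i-1}$-measurable, while nothing below $v_i$ has been revealed by $\cH_{i-1}$. Consequently $M^X_{v_i}$ is $\cH_i$-measurable and independent of $\cH_{i-1}$. It is distributed as the variable $M:=M^X_\rt$ of the standard tree.

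\begin{proof}[Proof in case (b)]
The main step is to show that
\begin{equation}\label{eq:diverge}
\sum_{v\in\cC}(x_v\wedge1)^2=\infty\quad\text{almost surely.}
\end{equation}
Let $g(s)=\E[(e^{-\theta s}M\wedge1)^2]$, a continuous non-increasing function that tends to zero. We claim that $\int_0^\infty e^{\lambda s}g(s)\,ds=\infty$. If $\theta=\lambda/2$, this follows from $g(s)\ge e^{-\lambda s}g(0)>0$. Otherwise, use $g(s)\ge\Pp(M\ge e^{\theta s})$ to bound the integral below by $(\E[M^{\lambda/\theta}]-1)/\lambda$. By~\eqref{eq:rec}, the conditional expectation of $M$ given the clocks of the root has the law of $\rho\,\Xi(\theta)$. So $\E[M^{\lambda/\theta}]=\infty$ by Jensen's inequality, which proves the claim.

Let $\nu=-dg$, a finite measure on $[0,\infty)$. The claim says that $\int e^{\lambda s}\nu(ds)=\infty$. If $K(s)$ counts the founders born by time $s$, then
\[
\sum_{i\ge1}g(\sigma_{v_i})=\int K(s)\,\nu(ds).
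\]
We show that this is almost surely infinite, by the argument of Jeulin's lemma. Given the clocks, $K(s)$ is binomial with parameters $Z(s)-1$ and $2q$. By Lemma~\ref{lem:time}, for each $\delta>0$ there are $\varepsilon,s_0>0$ with $\Pp(K(s)<\varepsilon e^{\lambda s})\le\delta$ for all $s\ge s_0$. For the event $E_b=\{\int K\,d\nu\le b\}$, Fubini's theorem gives
\[
b\ge\int_{s_0}^\infty\E[K(s)\ind_{E_b}]\,\nu(ds)\ge\varepsilon\int_{s_0}^\infty\big(\Pp(E_b)-\delta\big)^+e^{\lambda s}\,\nu(ds).
\]
Hence $\Pp(E_b)\le\delta$. Since $\delta$ and $b$ are arbitrary, $\sum_ig(\sigma_{v_i})=\infty$ almost surely.

Now $\E[(x_{v_i}\wedge1)^2\mid\cH_{i-1}]=g(\sigma_{v_i})$. By the conditional Borel--Cantelli lemma, a sum of adapted $[0,1]$-valued variables diverges almost surely on the event that the sum of their conditional expectations diverges. This proves~\eqref{eq:diverge}.

Finally, apply Lemma~\ref{lem:anti} with $y=0$ and $x=ce^{\theta\tau_N}(1+x_\rt(N))$. Together with~\eqref{eq:sym}, it gives
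\[
0\le\E[\sgn\Delta_N\mid\cG]\le C\,(1+x_\rt(N))\Big(\sum_{v\in\cC}(x_v(N)\wedge1)^2\Big)^{-1/2}.
\]
By Lemma~\ref{lem:time} and~\eqref{eq:diverge}, the sequence $x_\rt(N)$ is tight and the sum tends to infinity in probability. Bounded convergence gives $\E\sgn\Delta_N\to0$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:succeed}}

Put $p=\lambda/\theta\in(1,2)$, and for $v\ne\rt$ let $\bar Y_v=\sup_{s\ge0}e^{-\theta s}Y_v(\sigma_v+s)$. These variables are copies of $\bar Y=\sup_{t\ge0}e^{-\theta t}Y_\rt(t)$ in the standard tree.

\begin{proof}[Proof of Lemma~\ref{lem:succeed}]
\emph{Step 1: $\E[\bar Y^p]<\infty$.} We work in the standard tree, with its natural filtration $(\mathcal F_t)$. Let $j_u$ be the number of children of $u$ at time $t$. Iterating~\eqref{eq:rec} over the finite set $T(t)$ gives
\[
M^Y_\rt=\sum_{v\notin T(t),\ \bar v\in T(t)}\rho^{|v|}e^{-\theta\sigma_v}M^Y_v.
\]
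Keep only the next child of each $u\in T(t)$. By lack of memory,
\begin{equation}\label{eq:doob}
\E[M^Y_\rt\mid\mathcal F_t]\ge e^{-\theta t}\sum_{u\in T(t)}\rho^{|u|+1}\frac{w(j_u)}{w(j_u)+\theta}.
\end{equation}
Let $J=\lfloor1/\rho\rfloor$. Then $w(j)>0$ for all $j\le J$, because $w(j)=0$ implies $1/\rho=m(\theta)<j$. Moreover
\[
\sum_{u\in T(t)}\rho^{|u|}j_u\le Y_\rt(t)/\rho.
\]
So the vertices with $j_u>J$ carry at most the fraction $1/(\rho(J+1))<1$ of $Y_\rt(t)$. The right side of~\eqref{eq:doob} is therefore at least a positive constant times $e^{-\theta t}Y_\rt(t)$. Since $M^Y_\rt\in L^p$ by Lemma~\ref{lem:growth}, Doob's maximal inequality completes the step.

\emph{Step 2: convergence in $\ell^2$.} Let $\bar g(s)=\E[(e^{-\theta s}\bar Y\wedge1)^2]$. Splitting the integral at $s=\theta^{-1}\log\bar Y$ gives
\[
\int_0^\infty e^{\lambda s}\bar g(s)\,ds\le\Big(\frac1\lambda+\frac1{2\theta-\lambda}\Big)\E[\bar Y^p]<\infty .
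\]
Since $\bar Y_v$ is independent of $\sigma_v$ and $\E Z(s)\le Ce^{\lambda s}$, it follows that
\[
\E\sum_{v\ne\rt}(e^{-\theta\sigma_v}\bar Y_v\wedge1)^2=\E\sum_{v\ne\rt}\bar g(\sigma_v)\le\int\E Z(s)\,(-d\bar g)(s)<\infty .
\]
So the numbers $e^{-\theta\sigma_v}\bar Y_v/c$ are almost surely square summable. They dominate $y_v(N)$ for every $N$. By Lemma~\ref{lem:time} and dominated convergence along subsequences,
\begin{equation}\label{eq:l2}
\sum_vy_v^2<\infty\ \text{ almost surely},\qquad \sum_v(y_v(N)-y_v)^2\to0\ \text{ in probability}.
\end{equation}

\emph{Step 3: the limit.} Given the clocks, the series defining $L$ converges in $L^2$. By~\eqref{eq:rep1}, \eqref{eq:l2} and the conditional Chebyshev inequality, $\Delta_N/(ce^{\theta\tau_N})\to L$ in probability.

To exclude an atom at zero, apply Lemma~\ref{lem:anti} with $y=-X_\rt(\tau_N)$ and $x=\delta ce^{\theta\tau_N}$, and let $N\to\infty$. This gives
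\[
\Pp(L=0)\le\E\min\big\{1,\ C\,(\#\{v\in\cC:x_v>\delta\})^{-1/2}\big\}.
\]
By the exploration in Section~\ref{sec:fail}, the $M^X_{v_i}$ are independent and identically distributed with mean one. So infinitely many founders have $x_v>0$. Letting $\delta\to0$ yields $\Pp(L=0)=0$, and hence $\Rm(N,q)\to\Pp(L<0)$.

\emph{Step 4: strict inequality.} Since $y_\rt>0$, we can choose an initial set $F$ with
\[
\E\min\Big\{1,\sum_{v\notin F}y_v^2/y_\rt^2\Big\}<\frac14.
\]
Let $O_F\in\cG$ be the event that all edges inside $F$ are open. On $O_F$ we have $\zeta_v=1-\rho>0$ for $v\in F\setminus\{\rt\}$. By~\eqref{eq:rep1}, Chebyshev's inequality and~\eqref{eq:l2}, for large $N$,
\[
\Pp(\Delta_N\le0\mid O_F)\le\E\min\Big\{1,\sum_{v\notin F}y_v(N)^2/y_\rt(N)^2\Big\}\le\frac14.
\]
By~\eqref{eq:sym}, the complement of $O_F$ contributes a non-negative amount to $\E\sgn\Delta_N$. Hence $1-2\Rm(N,q)\ge\frac12\rho^{|F|-1}$ for all large $N$.
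\end{proof}

\subsection{Proving Lemma~\ref{lem:hubs}}

Lemma~\ref{lem:time} is not available when $\gamma=1$. Instead we find tree sizes at which many clusters are larger than that of the root.

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
Choose $z<\lambda$ in $I$ with $\rho m(z)<1$. Then choose $0<\lambda'<\lambda<\lambda''$ and $r>1$ with $zr^2\lambda''<(\lambda')^2$. We first note that
\begin{equation}\label{eq:crude}
\Pp\big(e^{\lambda't}+1\le Z(t)<e^{\lambda''t}\big)\to1\qquad\text{as }t\to\infty.
\end{equation}
The upper bound follows from~\eqref{eq:gen} and Markov's inequality. For the lower bound, keep only the first $K$ children of each vertex. The resulting subtree has admissible weights with $\gamma=0$. By monotone convergence, its parameter $\lambda$ exceeds $\lambda'$ if $K$ is large. Now apply Lemma~\ref{lem:time} to this subtree.

Let $k\to\infty$ along a sequence with $\pi_k(\lambda)\ge k^{-r}$, which exists because $\gamma=1$. Put
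\[
t_k=\frac{r^2\log k}{\lambda'},\qquad N_k=\lceil e^{\lambda''t_k}\rceil,\qquad \beta_k=\Big(1-\frac{\lambda'}\lambda\Big)k^{-r}.
\]
By~\eqref{eq:crude}, $t_k\le\tau_{N_k}\le t_k\lambda''/\lambda'$ with probability tending to one. By~\eqref{eq:first} and the choice of constants,
\begin{equation}\label{eq:rootsmall}
X_\rt(\tau_{N_k})/k\to0\quad\text{in probability}.
\end{equation}

Since $\pi_k(\lambda)=\int_0^\infty\lambda e^{-\lambda s}\Pp(S_k\le s)\,ds\ge k^{-r}$, there is $s_k\ge0$ with $\Pp(S_k\le s_k)\ge\beta_ke^{\lambda's_k}$. Consequently
\[
e^{\lambda'(t_k-s_k)}\,\Pp(S_k\le s_k)\ge\beta_kk^{r^2}\to\infty,
\]
and in particular $t_k-s_k\to\infty$. Call a vertex other than the root a \emph{hub} if it has at least $k$ children at time $t_k$. Given the process up to time $t_k-s_k$, each non-root vertex present becomes a hub with probability at least $\Pp(S_k\le s_k)$, independently of the others. By~\eqref{eq:crude}, the number of hubs tends to infinity in probability.

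Fix $J$ and consider the $J$ oldest hubs. Given the clocks, the number of founders among them is binomial with parameters $J$ and $2q$. With probability tending to one, each of these hubs has at least $\rho k/2$ open edges to its first $k$ children. Since $J$ is arbitrary, \eqref{eq:rootsmall} shows that the number of founders with $X_v(\tau_{N_k})\ge X_\rt(\tau_{N_k})$ tends to infinity in probability.

Lemma~\ref{lem:anti} with $x=X_\rt(\tau_{N_k})$ and $y=0$, together with~\eqref{eq:sym}, now gives $\Rm(N_k,q)\to\frac12$. Since $\Rm(N,q)\le\frac12$ for all $N$, the lemma follows.
\end{proof}

\section{Proving Theorem~\ref{thm:small}}\label{sec:small}

The case $\gamma=1$ is part of Theorem~\ref{thm:threshold}, so let $\gamma<1$. Fix $p\in(1,2)$ with $p\gamma<1$, and fix $\theta_0\in(\lambda/p,\lambda)$. Then $\Xi(\theta_0)\in L^p$ by Lemma~\ref{lem:moments}, and $m(p\theta_0)<1$. Define $q_0>0$ by $(1-2q_0)m(\theta_0)=1$. For $0\le q\le q_0$, the solution $\theta=\theta(q)$ of $\rho m(\theta)=1$ is continuous in $q$ and lies in $[\theta_0,\lambda]$. Lemma~\ref{lem:succeed} applies for $0<q\le q_0$. Constants in this section do not depend on $q$.

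Write $M_v^q$ for $M_v^Y$, and put $U_v^q=y_v/y_\rt=e^{-\theta\sigma_v}M_v^q/M_\rt^q$. These variables depend only on the clocks, and $U_v^0=U_v$. By~\eqref{eq:rec} and Lemma~\ref{lem:succeed},
\begin{equation}\label{eq:U}
\sum_{|v|=n}U_v^q=\rho^{-n},\qquad \Rm(q)=\Pp\Big(1+\sum_{v\ne\rt}\zeta_vU_v^q<0\Big).
\end{equation}

\begin{lemma}\label{lem:cont}
For $v\ne\rt$ and $q\le q_0$ we have $\E[(M_v^q)^p]\le C$. As $q\downarrow0$, $U_v^q\to U_v$ in probability. Moreover $\Pp(U_v=\frac12)=0$, and $\kappa>0$.
\end{lemma}

\begin{lemma}\label{lem:tail}
There is $q_1>0$ with $\sup_{0\le q\le q_1}\E\sum_v(U_v^q)^2<\infty$. Moreover
\[
\varepsilon(F):=\limsup_{q\downarrow0}\E\sum_{v\notin F}(U_v^q)^2
\]
tends to zero as the initial set $F$ increases to $V$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Markov's inequality and Lemma~\ref{lem:tail} give $\kappa\le4\,\E\sum_vU_v^2<\infty$. Fix an initial set $F$ and put $F'=F\setminus\{\rt\}$. Say that $v$ \emph{flips} if $B_v\ne B_{\bar v}$. We split the probability in~\eqref{eq:U} according to the flips in $F'$. Given these flips, the remainder $\sum_{v\notin F}\zeta_vU_v^q$ has second moment at most $4q\,\E\sum_{v\notin F}(U_v^q)^2$.

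If no vertex of $F'$ flips, then $\zeta_v=2q>0$ on $F'$. An error then requires the remainder to be less than $-1$. This case contributes at most $(4\varepsilon(F)+o(1))q$.

The event that $u\in F'$ flips and no other vertex of $F'$ does has probability $q+O(q^2)$. On this event $\zeta_u=-2+2q$, and $|\zeta_v|=2q$ for the other $v\in F'$. By the two lemmas, the conditional law of $1+\sum_v\zeta_vU_v^q$ converges to the law of $1-2U_u$, which has no atom at zero. This case contributes $(\Pp(U_u>\frac12)+o(1))q$.

Two or more flips in $F'$ have probability $O(q^2)$. Altogether,
\[
\sum_{u\in F'}\Pp(U_u>\tfrac12)\le\liminf_{q\downarrow0}\frac{\Rm(q)}q\le\limsup_{q\downarrow0}\frac{\Rm(q)}q\le\sum_{u\in F'}\Pp(U_u>\tfrac12)+4\varepsilon(F).
\]
Letting $F$ increase to $V$ gives $\Rm(q)/q\to\kappa$. The bound on all of $[0,1]$ follows because $\Rm(0)=0$ and $\Rm\le1$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:cont}}

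\begin{proof}
In the series~\eqref{eq:series} for $G=Y$, the term indexed by $u$ is almost surely continuous in $q$. Its absolute value is at most $e^{-\theta_0\sigma_u}(1+\sum_ke^{-\theta_0S^u_k})$. The $p$-th moments of these bounds are summable over $u$, because $\Xi(\theta_0)\in L^p$ and $m(p\theta_0)<1$. By the von Bahr--Esseen inequality, $M_v^q$ is bounded and continuous in $L^p$ for $v\ne\rt$. By~\eqref{eq:rec} and $m_\rt(\theta_0)<\infty$, also $M^q_\rt\to M^0_\rt$ in $L^1$. Since $M^0_\rt>0$, we get $U_v^q\to U_v$ in probability.

Let $b=\rt$ if $w_\rt(1)>0$, and otherwise let $b$ be the only child of the root. Then $U_b=1$, and $b$ has at least two children. Let $H$ be the exponential time between the births of $b1$ and $b2$, and fix all other clocks. By~\eqref{eq:rec}, for a strict descendant $v$ of $b$, the variable $U_v$ has one of the forms
\[
\frac{a}{a'+a''e^{-\lambda H}},\qquad\frac{ae^{-\lambda H}}{a'+a''e^{-\lambda H}},
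\]
with $a,a',a''>0$ not depending on $H$. Both forms are strictly monotone in $H$, so $\Pp(U_v=\frac12)=0$. For $v=b1$ we have the first form with $a=a'$. It exceeds $\frac12$ for large $H$, so $\kappa>0$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:tail}}

\begin{proof}
We first show that, for some $a>0$,
\begin{equation}\label{eq:smallvalues}
\Pp(M_\rt^q\le x)\le Cx^a\qquad\text{for all }x>0\text{ and }q\le q_0.
\end{equation}
For $v\ne\rt$, H\"older's inequality gives
\[
\tfrac12\le\E[M_v^q\ind\{M_v^q>\tfrac12\}]\le C\,\Pp(M_v^q>\tfrac12)^{1-1/p}.
\]
So $\Pp(M_v^q\le\frac12)\le\delta$ for some $\delta<1$ that does not depend on $q$.

Consider the $2^{n-1}$ vertices in $\{1\}\times\{1,2\}^{n-1}$. Their variables $M_v^q$ are independent of each other and of the birth times in generation $n$. Except on an event of probability at most $\delta^{2^{n-1}}$, one of them exceeds $\frac12$. Let $v$ be the lexicographically first such vertex. Given $v$, the time $\sigma_v$ is a sum of at most $2n$ independent exponential variables with rates in $\{w_\rt(0),w(0),w(1)\}$. For a large constant $K$, it exceeds $Kn$ with probability at most $2^{-n}$. Since $M_\rt^q\ge\rho^ne^{-\lambda\sigma_v}M_v^q$, we obtain
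\[
\Pp\Big(M_\rt^q\le\tfrac12\big((1-2q_0)e^{-\lambda K}\big)^n\Big)\le\delta^{2^{n-1}}+2^{-n}\le C2^{-n}.
\]
This implies~\eqref{eq:smallvalues}.

By~\eqref{eq:smallvalues}, Markov's inequality, Lemma~\ref{lem:cont} and~\eqref{eq:gen},
\begin{align*}
\Pp\Big(\max_{|v|=n}U_v^q>x\Big)&\le\Pp(M_\rt^q\le x)+\sum_{|v|=n}\Pp(e^{-\theta\sigma_v}M_v^q>x^2)\\
&\le Cx^a+Cx^{-2p}\,m(p\theta_0)^n .
\end{align*}
Take $x=e^{-b_1n}$ with $b_1>0$ small. The right side is then at most $Ce^{-b_2n}$ for some $b_2>0$. By~\eqref{eq:U},
\[
\E\sum_{|v|=n}(U_v^q)^2\le\rho^{-n}\,\E\max_{|v|=n}U_v^q\le\rho^{-2n}\big(e^{-b_1n}+Ce^{-b_2n}\big).
\]
If $q_1$ is small enough, this is at most $Ce^{-b_3n}$ for some $b_3>0$ and all $q\le q_1$. This proves the first claim.

Given this uniform bound, it suffices to prove the second claim for a single generation $n$. By~\eqref{eq:U}, Lemma~\ref{lem:cont} and bounded convergence,
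\[
\limsup_{q\downarrow0}\E\sum_{|v|=n,\,v\notin F}(U_v^q)^2
\le\lim_{q\downarrow0}\E\Big[\Big(\rho^{-n}-\sum_{|v|=n,\,v\in F}U_v^q\Big)^2\Big]
=\E\Big[\Big(\sum_{|v|=n,\,v\notin F}U_v\Big)^2\Big].
\]
Since $\sum_{|v|=n}U_v=1$, the right side tends to zero as $F$ increases to $V$.
\end{proof}

\end{document}
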